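# A short proof of Obata's max-integral-flow/min-multicut theorems for heavy multicuts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a graph has integer capacities and that every multicut carries at least a fraction $\epsilon$ of the total capacity. Obata (STOC 2004) proved that the minimum multicut then exceeds the maximum *integral* flow by a factor of $O(\epsilon^{-1}\log k)$, where $k$ is the number of terminals. The factor is $O(1/\epsilon)$ if the graph excludes a fixed minor, and $O(1/\sqrt{\epsilon\delta})$ if it is $\delta$-dense with unit capacities. We give a short, self-contained proof of all three bounds. The deepest ingredient of the original proof, the Klein–Plotkin–Rao decomposition theorem, is replaced by a direct induction in which each step removes one ball. The other two decompositions each follow from a telescoping sum, and the flow is analyzed with a single length threshold.

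**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

With $k$ terminals, the minimum multicut of an undirected graph is within a factor $O(\log k)$ of the maximum fractional flow [7]. For integral flows the factor can be $\Omega(k)$, even in planar graphs [8]. Obata [15] showed that so large a gap requires the minimum multicut to be a small part of the total capacity. We reprove that theorem, with explicit constants.

**THEOREM 1.** *Let $G(V,E)$ be a graph with nonnegative integer capacities of total $C$. Let $K$ be a demand graph on $k$ vertices of $G$, with vertex cover number $k^*\le k$. Write $M$ for the minimum capacity of a multicut and $F$ for the maximum value of an integral flow. Suppose that $M\ge\epsilon C$, where $\epsilon>0$.*

*(i) For every $G$, we have $M\le 16\,\epsilon^{-1}\ln(k^*+1)\,F$.*

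*(ii) If $G$ has no $K_{r,r}$ minor, then $M\le 64\,r^2\epsilon^{-1}F$.*

*(iii) If all capacities are $0$ or $1$ and $G$ is $\delta$-dense, then $M\le 8\sqrt2\,(\epsilon\delta)^{-1/2}F$.*

The plan is the one in [15]. Flow is routed greedily along short paths. When no short path is left, all demand pairs are far apart, and a partition into pieces of small diameter separates them cheaply. Most of the work lies in finding the partition. Obata imports it from Garg, Vazirani and Yannakakis [7] for (i) and from Klein, Plotkin and Rao [10] for (ii). For (iii), Obata analyzes a procedure of Komlós [12] through a recurrence. Section 2 constructs all three partitions from scratch, and Section 3 deduces the theorem. No outside result is used.

The main simplification concerns (ii). Klein, Plotkin and Rao cut the graph into bands of breadth-first layers and repeat inside each band. If a final piece has large diameter, they select far-apart vertices in it and work back through the rounds to assemble a minor, using paths and buffer zones that must be proved disjoint. The refinement by Fakcharoenphol and Talwar [6] and the simplified proof by Lee [13] also assemble the minor from paths running through several rounds. The methods of Abraham et al. [1] and of Conroy and Filtser [4] depend better on the excluded minor, but are considerably longer.

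We keep the bands and change the graph in which the next search runs. We delete only a ball around the root, stopping some distance short of the band, and search in all that remains. The deleted balls are themselves the branch sets of a clique minor. They are disjoint because each is deleted before the next is chosen, so there are no far-apart vertices to select and no paths to keep apart.

Related ideas have appeared before. Growing a clique minor while decomposing a graph goes back to the separator algorithms of [2, 16] and is also used in [1]. The closest construction we know is due to Hickingbotham, Illingworth, Micek and Walczak, in the setting of fat minors (see the version in [17, Lemma 5]). It searches a neighborhood of the current piece, takes balls that stop short of the chosen layer, and then routes walks through those balls. Davies et al. [5, Lemma 3.2] build connected sets one at a time, all close to a common set, to obtain embeddings of small average distortion. Our contribution is the induction hypothesis of Lemma 3, under which the balls are pairwise adjacent and no routing is needed.

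### 1.1 Definitions and notation

Graphs are finite, simple and undirected, and $n=|V|$. As in [15], we identify a capacitated graph with its edges of positive capacity. Thus $G$ is *$\delta$-dense* if it has at least $\delta n^2$ such edges, and in case (iii) we have $C\ge\delta n^2$. We assume that $C>0$ and that $K$ has an edge, since otherwise $M=0$.

The edges of $K$ are the *demand pairs*. A *$K$-path* is a path of $G$ whose ends form a demand pair, and a *multicut* is a set of edges meeting every $K$-path. An *integral flow* is a multiset of $K$-paths that uses each edge $e$ at most $c(e)$ times, where $c(e)$ is its capacity. The *value* of the flow is the number of paths.

The length of a path is its number of edges. For a subgraph $H$ of $G$, let $d_H$ denote distance in $H$, and let $B_H(v,t)=\{u: d_H(v,u)\le t\}$. The set of edges of $H$ with exactly one end in $X$ is $\nabla_H X$. For an edge set $Z$, $c(Z)$ is its total capacity. For a vertex set $X$, $c(X)$ is the capacity of the edges of $H$ with both ends in $X$.

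The *diameter* of $X$ in $H$ is the maximum of $d_H(x,y)$ over $x,y\in X$; the paths may leave $X$. A partition of $X$ is *$L$-bounded* in $H$ if each part has diameter at most $L$ in $H$. Its *cost* is the capacity of the edges of $H$ that join two different parts.

## 2. THE THREE DECOMPOSITIONS

Throughout this section, $H$ is a subgraph of $G$, $L>0$ is real, and $\ell=\lfloor L/2\rfloor+1>L/2$. The first and third decompositions use the ball-growing procedure of Leighton and Rao [14].

**Ball carving.** Start with $R=H$. Pick a center $v$ in $R$, and write $B_t=B_R(v,t)$, with $B_{-1}=\emptyset$. Choose a radius $t\in\{0,\dots,\ell-1\}$, make $B_t$ a part, delete it from $R$, and repeat.

Each ball has diameter at most $2(\ell-1)\le L$ in $H$, and adds $c(\nabla_R B_t)$ to the cost.

### 2.1 Arbitrary graphs

This is the region-growing lemma of [7]. We include a proof for completeness.

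**LEMMA 2.** *Let $T$ be a nonempty set of vertices of $H$. Then $V(H)$ has a partition of cost at most $4C\ln(|T|+1)/L$ in which every part that meets $T$ has diameter at most $L$ in $H$.*

PROOF. Carve balls with centers in $T$ until no vertex of $T$ remains. Any leftover vertices form one more part.

To choose a radius, let $W_t$ be $C/|T|$ plus the capacity of the edges of $R$ with an end in $B_t$. An edge leaving $B_t$ has no end in $B_{t-1}$. Using $1-1/x\le\ln x$, we get

$$c(\nabla_R B_t)\le W_t-W_{t-1}\le W_t\ln(W_t/W_{t-1}).$$

Over $0\le t<\ell$, the logarithms sum to $\ln(W_{\ell-1}/W_{-1})\le\ln(|T|+1)$. So we can choose $t$ with $c(\nabla_R B_t)\le W_t\ln(|T|+1)/\ell$.

There are at most $|T|$ balls, and the edges counted in $W_t$ disappear with the ball. Hence the chosen values $W_t$ sum to at most $2C$, and the bound follows from $\ell>L/2$. □

### 2.2 Graphs with an excluded minor

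A *clique model* in $H$ is a family of disjoint nonempty vertex sets, called *branch sets*, such that each induces a connected subgraph and every two are joined by an edge. A model with $h$ branch sets gives a $K_h$ minor.

A clique model lying in one breadth-first layer, other than the root, can be enlarged by adding the union of the earlier layers. This is well known; see for instance [9, Section 8.2]. It fails for a band of several layers, since a branch set need not reach the inner boundary of the band. The remedy is to require branch sets to contain balls.

Call a clique model in $H$ *$(X,\rho)$-anchored* if each of its branch sets contains a ball $B_H(x,\rho)$ for some $x\in X$. The branch sets need not lie inside $X$.

**LEMMA 3.** *Let $h,\rho,w\ge0$ be integers and let $X\subseteq V(H)$. Suppose that every $(X,\rho)$-anchored clique model in $H$ has at most $h$ branch sets. Then $X$ has a partition that is $4(\rho+hw)$-bounded in $H$ and has cost at most $h\,c(X)/(w+1)$.*

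PROOF. We induct on $h$. A single ball $B_H(x,\rho)$ with $x\in X$ is an anchored model, so $h=0$ forces $X=\emptyset$. Now let $h\ge1$. Treating the components of $H$ separately, we may assume that $H$ is connected and that $X$ is nonempty.

Fix $v\in X$ and put $d(u)=d_H(v,u)$. Each offset $\theta\in\{0,\dots,w\}$ partitions $X$ into *bands*

$$Y=\{x\in X: a\le d(x)\le a+w\},\qquad a\in\mathbf Z,\quad a\equiv\theta \pmod{w+1}.$$

The values of $d$ at the ends of an edge differ by at most one, so each edge joins different bands for at most one offset. Fix an offset of cost at most $c(X)/(w+1)$. Since $\sum_Y c(Y)\le c(X)$, it suffices to give each nonempty band $Y$ a $4(\rho+hw)$-bounded partition of cost at most $(h-1)c(Y)/(w+1)$.

If $a\le2\rho$, then $Y\subseteq B_H(v,2\rho+w)$, and we keep $Y$ as a single part. Otherwise put

$$A=\{u\in V(H): d(u)<a-\rho\},\qquad H'=H-A.$$

The set $A$ is a ball around $v$, so it is connected. It misses $Y$, and it contains $B_H(v,\rho)$ because $a-\rho>\rho$. For each $y\in Y$, the ball $B_{H'}(y,\rho+w)$ has two properties.

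1. *It contains $B_H(y,\rho)$.* A path of length at most $\rho$ from $y$ has $d\ge a-\rho$ throughout, so it lies in $H'$.
2. *It contains a neighbor of $A$.* A shortest path from $y$ to $v$ reaches the level $d=a-\rho$ within $\rho+w$ steps, and first enters $A$ on the following step.

Take any $(Y,\rho+w)$-anchored clique model in $H'$ and add $A$ as a branch set. By property 2 the result is a clique model in $H$. By property 1 and the inclusion $B_H(v,\rho)\subseteq A$, it is $(X,\rho)$-anchored. So the model in $H'$ had at most $h-1$ branch sets.

The induction hypothesis therefore applies to $H'$ and $Y$, with $h-1$ and $\rho+w$ in place of $h$ and $\rho$. It gives a partition of $Y$ of the required cost. Its parts have diameter at most $4(\rho+w+(h-1)w)=4(\rho+hw)$ in $H'$, and hence in $H$. □

**COROLLARY 4.** *If $H$ has no $K_{r,r}$ minor, then $V(H)$ has an $L$-bounded partition of cost at most $16r^2C/L$.*

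PROOF. Since $K_{r,r}\subseteq K_{2r}$, every clique model in $H$ has fewer than $2r$ branch sets. Apply Lemma 3 with $X=V(H)$, $\rho=0$, $h=2r$ and $w=\lfloor L/(8r)\rfloor$. □

### 2.3 Dense graphs

Like Komlós [12] and Obata [15], we bound the number of edges between consecutive layers by the product of their sizes. One algebraic identity then takes the place of the recurrence in [15].

**LEMMA 5.** *If $H$ has unit capacities, then $V(H)$ has an $L$-bounded partition of cost at most $16n^2/L^2$.*

PROOF. Carve balls with arbitrary centers until nothing remains. To choose a radius, let $x,y,z$ be the square roots of $|B_{t-1}|,|B_t|,|B_{t+1}|$. Every edge leaving $B_t$ joins $B_t\setminus B_{t-1}$ to $B_{t+1}\setminus B_t$, so

$$|\nabla_R B_t|\le (y^2-x^2)(z^2-y^2)=y^2(z-x)^2-(y^2-xz)^2\le |B_t|\,(z-x)^2.$$

Over $0\le t<\ell$, the nonnegative differences $z-x=\sqrt{|B_{t+1}|}-\sqrt{|B_{t-1}|}$ telescope to at most $2\sqrt n$. So we can choose $t$ with $|\nabla_R B_t|\le 4n|B_t|/\ell^2$. The chosen balls are disjoint, so the total cost is at most $4n^2/\ell^2\le16n^2/L^2$. □

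## 3. BOUNDING THE MULTICUT BY AN INTEGRAL FLOW

The analysis in [15] lets the admissible path length increase from one augmentation to the next, and must then estimate the number of augmentations from a recurrence. One fixed length is enough. This gives the bounded-length greedy rule studied by Kleinberg [11]. Arguments that play short paths against cheap cuts for distant pairs also appear in the work of Chekuri and Khanna [3].

### 3.1 Proof of Theorem 1

In the three cases, set respectively

$$L=\frac{8\ln(k^*+1)}{\epsilon},\qquad L=\frac{32r^2}{\epsilon},\qquad L=\sqrt{\frac{32}{\epsilon\delta}}.$$

We must show that $M\le2LF$.

Start with the empty flow. While some $K$-path of length at most $L$ has no saturated edge, send as much flow along it as the remaining capacities allow. This ends with an integral flow of some value $f\le F$. Each unit of flow uses at most $L$ units of capacity, so the set $S$ of saturated edges satisfies $c(S)\le Lf$.

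Let $H=(V,E\setminus S)$, with the original capacities. Every demand pair is at distance greater than $L$ in $H$. Partition $V$ as follows:

- in case (i), by Lemma 2, with $T$ a minimum vertex cover of $K$;
- in case (ii), by Corollary 4;
- in case (iii), by Lemma 5, recalling that $n^2\le C/\delta$.

By the choice of $L$, the cost is at most $\epsilon C/2$. No part contains a demand pair, because each part either has diameter at most $L$ in $H$ or misses a vertex cover of $K$. So $S$ and the edges of $H$ between different parts together form a multicut $Z$, and

$$M\le c(Z)\le Lf+\epsilon C/2. \tag{1}$$

Since $\epsilon C\le M$, it follows that $M\le2Lf\le2LF$. □

## 4. AN ALGORITHMIC APPLICATION

The proof also recovers the constructive form of the theorem.

**COROLLARY 6.** *Under the hypotheses of any case of Theorem 1, an integral flow satisfying the stated bound can be found in polynomial time, without knowing $\epsilon$, $k^*$, $r$ or $\delta$.*

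PROOF. Repeatedly take a shortest $K$-path with no saturated edge, and send as much flow as possible along it. Each step saturates an edge, so there are at most $|E|$ steps. For every $L$, an initial segment of this run is a complete run of the procedure in Section 3.1. □

Suppose instead that $\epsilon$ and the parameters of the graph class are given, but the promise $M\ge\epsilon C$ may be false. Inequality (1) does not use the promise. Hence either $c(Z)<\epsilon C$, and $Z$ refutes the promise, or $c(Z)\le2Lf$, and $Z$ certifies the ratio.

The multicut $Z$ can be computed in polynomial time. Each carved ball takes one breadth-first search. So does each connected subproblem in Lemma 3, where the sets $X$ at any one depth of the recursion are disjoint. In case (i), take $T$ to be the ends of a maximal matching of $K$, which replaces $k^*$ by $|T|\le2k^*$ in the definition of $L$.

## 5. FURTHER COMMENTS

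The shorter argument loses nothing in its dependence on $r$. Corollary 4 has a factor of order $r^2$, as in [6], whereas the decomposition from [10] used in [15] has a factor of order $r^3$. We do not recover the $O(r)$ bound of [1] or the $O(\log r)$ bound of [4]. They are not needed for Obata's theorem, in which $r$ is a constant.

Like the decomposition of [10], Lemma 3 bounds distances in the surrounding graph and not inside each part. This suffices in Section 3.1, because the demand pairs are far apart in all of $H$.
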